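# Learning Sparse Graphs from Random Cuts in Sub-Quadratic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A weighted graph with $s$ edges on $p$ nodes can be recovered from $O(s\log p)$ uniformly random cuts. Hegde showed that projected sub-gradient descent does so at a linear rate, but every step scans all pairs of nodes and costs $\tilde O(sp^2)$. We give a deterministic descent method that uses the same order of random cuts, converges linearly, and tolerates a constant fraction of arbitrarily corrupted answers. For $s$ up to a small power of $p$, it reaches relative error $\varepsilon$, up to the noise level, in $p^{2-\Omega(\log\log s/\log s)}+O(s^2\log p\,\log(1/\varepsilon))$ operations. The first term is smaller than the number of node pairs. Without noise, that term alone suffices for exact recovery of arbitrary real weights. For graphs whose edges all meet $h$ hubs, a randomized variant replaces it by $\tilde O(p^2\sqrt{h/s})$.**

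***Index Terms*—Graph sketching, sparse recovery, correlation search, sub-quadratic algorithms.**

## I. Introduction

A large network often changes in only a few edges between two observations. The change can then be stored as a short list of random cut values and decoded when it is needed [2]–[5].

Hegde [1] proved that a non-convex first-order method decodes such a sketch. Given $O(s\log p)$ random cuts of a graph with $p$ nodes and $s$ edges, projected sub-gradient descent satisfies
$$\|z_{t+1}-z\|_2\le\gamma\|z_t-z\|_2+C\|e\|_1,\qquad \gamma<1,$$
where $z$ holds the edge weights and $e$ is the noise.

The sketch is short, but decoding it is expensive. Each step forms a sub-gradient with about $p^2$ entries, at cost $\tilde O(sp^2)$. Fast matrix multiplication lowers this cost, though never below $p^2$. Moreover, the cost is paid $\log(1/\varepsilon)$ times. The gap to methods that choose their own queries [7] is left open in [1]. We narrow it, with no change to the distribution of the cuts, by removing both obstacles.

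### A. Setup

Let $W$ be the weighted adjacency matrix, and encode a cut by $a\in\{\pm1\}^p$. Its value is $\frac12\sum_{j<j'}W_{jj'}(1-a_ja_{j'})$, a polynomial with one coefficient per edge and a constant term. We therefore work with an arbitrary $s$-sparse vector $z$ indexed by the sets $J\subseteq[p]$ with $|J|\le2$, and observe
$$y=Az+e,\qquad A_{iJ}=\prod_{j\in J}a_{ij}.\tag{1}$$
The cuts $a_1,\dots,a_n$ are independent and uniform. Both $z$ and $e$ may depend on them.

The table compares the costs of reaching relative error $\varepsilon$, up to the noise level.

| Result | Random cuts | Operations |
|---|---|---|
| Hegde [1] | $O(s\log p)$ | $\tilde O(sp^2)\log(1/\varepsilon)$ |
| Theorem 1 | $O(s\log p)$ | $p^{2-\Omega(\log\log s/\log s)}$ |
| Theorem 1, $0<\delta\le1$ | $O(s^{1+\delta}\log p)$ | $p^{2-\Omega(\delta)}$ |
| Theorem 6, $h$ hubs | $O(s\log p)$ | $\tilde O(p^2\sqrt{h/s})$ |

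Our bounds assume $n\le p^{c_0}$ for an absolute constant $c_0>0$. They omit an additive $O(ns\log(1/\varepsilon))$, which is not needed when $e=0$. For bounded $s$, the saving in the exponent in the second row is a positive constant. We also replace $\|e\|_1$ by the mean absolute noise after a constant fraction of the worst answers is discarded.

To our knowledge, this is the first decoder for $O(s\log p)$ uniformly random cuts that recovers every $s$-edge weighted graph in $o(p^2)$ time throughout this range.

### B. Techniques

Hard thresholding needs only the large entries of the gradient, as Yang, Shen and Sanghavi observed [12]. Finding those entries is a correlation search. We group the nodes, amplify correlations by a power, and score all pairs of groups with one rectangular matrix product. This scheme is due to Valiant [8] and was developed in [9], [10]. Bounding the sum of an even power through the whole profile of the correlations, which gains the $\log\log$ factor, follows Alman, Andoni and Zhang [11].

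Two further steps are needed here. First, the analysis in [11] concerns independent random vectors, whereas our vectors are reweighted by a residual that depends on all the cuts. We prove a search bound that holds for *every* residual at once, using the independence of the columns of $A$ indexed by a forest.

Second, we search lazily. High thresholds are cheap and are tried first. A low threshold is needed only when many true weights are comparable to the current error, and each weight is comparable to it for only $O(\log 2s)$ iterations. Up to this factor, all searches together cost as much as one.

### C. Sparse polynomial neural networks

As noted in [1], a two-layer network with quadratic activations computes a quadratic form $a^TWa$. On binary inputs this is an instance of (1), with $z_{\{j,j'\}}=2W_{jj'}$ and $z_\emptyset=\operatorname{tr}W$. Our bounds therefore also apply to learning the input-output map of such a network when $W$ is sparse.

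## II. Algorithm and Analysis

### A. Basics

Logarithms are natural, and $\tilde O$ hides a fixed power of $\log p$. Arithmetic operations and comparisons have unit cost. The vector $v_\Lambda$ agrees with $v$ on $\Lambda$ and vanishes elsewhere. The map $P_s$ keeps $s$ entries of largest magnitude. We write
$$n=\lambda s\log p,\qquad L=\log(\lambda s).$$

Let $T$ be a large absolute integer, fixed in the proof. Define the trimmed mean and the loss by
$$\|e\|_{\rm trim}=\min_{|I|\le n/T^4}\frac1n\sum_{i\notin I}|e_i|,\qquad \psi(w)=\|y-Aw\|_{\rm trim}.$$
In particular, $\|e\|_{\rm trim}\le\|e\|_1/n$.

We use the standard symmetrization, contraction, Hoeffding and bounded-difference inequalities [18], and the following two facts.

**(F1)** If $f$ is a polynomial of degree at most $d$ in independent uniform signs, then $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$ [15, Ch. 9]. By Hölder's inequality, $\mathbb E|f|\ge3^{-d}(\mathbb Ef^2)^{1/2}$.

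**(F2)** If $D\le q^{0.1}$, a $q\times D$ matrix and a $D\times q$ matrix can be multiplied deterministically in $q^2(\log q)^{O(1)}$ operations [16], [17].

### B. Clipped descent with lazy search

Start from $z_0=0$. An iteration from $w=z_t$ proceeds as follows.

1. Set $\sigma=\psi(w)$. Halt if $\sigma=0$.
2. Obtain $u$ by clipping each entry of $y-Aw$ to $[-\tau,\tau]$, where $\tau=11T\sigma$. Put $g=A^Tu/n$. This vector is not formed in full.
3. Go through the *levels* $k=0,1,2,4,\dots,2^{\lceil\log_2s\rceil}$. Set $\Lambda_0=\operatorname{supp}(w)$, and for $k\ge1$ set
$$\Lambda_k=\operatorname{supp}(w)\cup\{J:|g_J|\ge\sigma/(T\sqrt k)\}.$$
Accept as $z_{t+1}$ the first candidate $P_s(w+g_{\Lambda_k})$ whose loss is at most $\sigma/40$.
4. Halt if no candidate is accepted.

After halting, the sequence is regarded as constant. The vector $g$ is the negative gradient of Huber's loss [13]. Lemma 5 below computes the sets $\Lambda_k$.

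In the variant *with refitting*, we also compute a least-squares fit of $y$ on the support of the accepted candidate. We keep whichever of the two vectors has the smaller loss.

**Theorem 1:** There are absolute constants $T,\lambda_0,C,c_0>0$ with the following property. Let $p\ge2$ and $\lambda\ge\lambda_0$. With probability at least $1-1/p$ over the cuts, the following hold simultaneously for all $s$-sparse $z$ and all $e\in\mathbb R^n$.

(i) The iterates are $s$-sparse and satisfy
$$\|z_{t+1}-z\|_2\le\tfrac12\|z_t-z\|_2+C\|e\|_{\rm trim}.$$

(ii) If $n\le p^{c_0}$, the first $t$ iterations together take $O(p^{2-\beta}+nst)$ operations, where
$$\beta=\frac{\log(\lambda L)}{500L}.$$

(iii) If in addition $e=0$, the variant with refitting halts at exactly $z$ after $O(s\log2s)$ iterations and $O(p^{2-\beta})$ operations.

Taking $\lambda$ of order $\lambda_0$ or $\lambda_0s^\delta$ gives the corresponding rows of the table. When $n>p^{c_0}$, one can form $g$ by a $p\times n\times p$ matrix product, and part (i) still applies.

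### C. Proof of linear convergence

In this subsection, constants hidden by $O(\cdot)$ do not depend on $T$. We choose $T$ large first, and then $\lambda_0$. Let $\Sigma$ be the set of $4s$-sparse vectors of norm at most $2$. Note that $\mathbb E(Av)_i^2=\|v\|_2^2$.

**Lemma 2:** Fix a 1-Lipschitz function $\phi$ with $\phi(0)=0$. With probability at least $1-p^{-4}$,
$$\sup_{v\in\Sigma}\Big|\frac1n\sum_i\phi((Av)_i)-\mathbb E\phi((Av)_1)\Big|=O(\lambda^{-1/2}).$$

*Proof.* Every $v\in\Sigma$ has $\|v\|_1\le4\sqrt s$, and $A$ has at most $p^2$ columns. Let $\omega$ be an independent vector of uniform signs. By symmetrization and contraction, the expected supremum is at most
$$\frac{16\sqrt s}{n}\,\mathbb E\|A^T\omega\|_\infty\le16\sqrt{\frac{2s\log(2p^2)}n}=O(\lambda^{-1/2}).$$
Changing one cut changes the supremum by at most $8\sqrt s/n$. So it exceeds its mean by $\theta$ with probability at most $\exp(-n\theta^2/(32s))$. Take $\theta=12/\sqrt\lambda$. ∎

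Choose $\lambda_0$ so that this deviation is at most $T^{-4}$. We apply the lemma to three functions, using (F1) for the expectations.

First take $\phi(\theta)=(|\theta|-T/2)_+$, whose expectation is $O(T^{-3})$. On the set $H_v=\{i:|(Av)_i|>T\}$ we have $|(Av)_i|\le2\phi((Av)_i)$. Hence, for all $v\in\Sigma$ and $B\subseteq[n]$,
$$\frac{|H_v|}n=O(T^{-4}),\qquad\frac1n\sum_{i\in B}|(Av)_i|\le\frac{T|B|}n+O(T^{-3}).\tag{2}$$

Next take $\phi=\Phi/(4T)$, where $\Phi(\theta)=\min(\theta^2,4T^2)$. Since $0\le\theta^2-\Phi(\theta)\le\theta^4/(4T^2)$,
$$\frac1n\sum_i\Phi((Av)_i)=\|v\|_2^2+O(T^{-2})\qquad(v\in\Sigma).\tag{3}$$

Finally take $\phi(\theta)=|\theta|$. For unit $v\in\Sigma$ this gives
$$1/9-T^{-4}\le\|Av\|_1/n\le1+T^{-4}.$$
By (2), deleting any $2n/T^4$ rows lowers the middle quantity by $O(T^{-3})$.

Write $\eta=\|e\|_{\rm trim}$, and let $I_e$ attain the minimum in its definition. For every $s$-sparse $w$ we obtain
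$$\tfrac1{10}\|z-w\|_2-\eta\le\psi(w)\le2\|z-w\|_2+\eta.\tag{4}$$
For the upper bound, discard $I_e$. For the lower bound, discard both $I_e$ and the set attaining $\psi(w)$. From now on we assume (2)–(4).

**Lemma 3:** Consider an iteration from $w$ with $\sigma>0$ and $\sigma\ge T^2\eta$. Put $x=z-w$. Then $\|x\|_2\le11\sigma$, and
$$\|(g-x)_\Omega\|_2=O(\sigma/T)\quad\text{whenever }|\Omega|\le2s.$$

*Proof.* By (4), $\sigma/3\le\|x\|_2\le11\sigma$. Rescale so that $\|x\|_2=1$. Then $T\le\tau\le33T$ and $\eta\le3/T^2$.

Let $v$ be a unit vector supported on $\Omega$. The set $B=H_x\cup H_v\cup I_e$ has size $O(n/T^4)$. By (2), its rows contribute $O(\tau T^{-3})=O(T^{-2})$ to
$$\langle g,v\rangle=\frac1n\sum_iu_i(Av)_i.$$

Outside $B$, clipping fixes $(Ax)_i$, so $|u_i-(Ax)_i|\le|e_i|$. Replacing $u_i$ by $(Ax)_i$ on these rows changes the average by at most $T\eta\le3/T$. On the same rows,
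$$(Ax)_i(Av)_i=\tfrac14\big[\Phi((A(x+v))_i)-\Phi((A(x-v))_i)\big].$$
The right side is bounded by $T^2$ in magnitude on every row. Extending its sum to all rows therefore changes the average by $O(T^{-2})$. Since $x\pm v\in\Sigma$, (3) gives $\langle g,v\rangle=\langle x,v\rangle+O(1/T)$. Take the supremum over $v$. ∎

The level that an iteration needs is controlled by the number of weights near the current scale,
$$m(\sigma)=\#\{J:\ \sigma/(T\sqrt s)<|z_J|\le11\sigma\}.$$

**Lemma 4:** In the setting of Lemma 3, let $\Lambda\supseteq\operatorname{supp}(w)$. Suppose that $\operatorname{supp}(z)\setminus\Lambda=R\cup R'$, where
$$\|g_R\|_2\le2\sigma/T,\qquad\|z_{R'}\|_2\le\sigma/T.$$
Then $P_s(w+g_\Lambda)$ has loss at most $\sigma/40$. The hypothesis holds for $\Lambda=\Lambda_k$ whenever $k\ge m(\sigma)$.

*Proof.* Outside $\Lambda$ we have $x=z$. Since $|R|\le s$, Lemma 3 gives
$$\|x_{\Lambda^c}\|_2\le\|g_R\|_2+\|(g-x)_R\|_2+\|z_{R'}\|_2=O(\sigma/T).$$
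Put $\bar w=w+g_\Lambda$ and $\Omega=\operatorname{supp}(z)\cup\operatorname{supp}(P_s\bar w)$. The vector $P_s\bar w$ is a best $s$-sparse approximation of $\bar w_\Omega$, and $\bar w-z=(g-x)_\Lambda-x_{\Lambda^c}$. Therefore
$$\|P_s\bar w-z\|_2\le2\|(\bar w-z)_\Omega\|_2=O(\sigma/T).$$
By (4), the loss is $O(\sigma/T)$. This is at most $\sigma/40$ for large $T$.

For the last claim, let $R'$ consist of the indices in $\operatorname{supp}(z)\setminus\Lambda_k$ with $|z_J|\le\sigma/(T\sqrt s)$, and let $R$ consist of the others. Then $\|z_{R'}\|_2\le\sigma/T$. Each $J\in R$ has $|z_J|=|x_J|\le11\sigma$, so $|R|\le m(\sigma)\le k$. If $k=0$, then $R$ is empty. Otherwise $|g_J|<\sigma/(T\sqrt k)$ on $R$, so $\|g_R\|_2\le\sigma/T$. ∎

*Proof of Theorem 1(i).* Write $\sigma_t=\psi(z_t)$. If a candidate is accepted, then $\sigma_{t+1}\le\sigma_t/40$, with or without refitting. By (4),
$$\|z_{t+1}-z\|_2\le\sigma_t/4+10\eta\le\tfrac12\|z_t-z\|_2+11\eta.$$
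The top level is at least $s\ge m(\sigma_t)$. So by Lemma 4, the algorithm can halt only when $\sigma_t\le T^2\eta$. In that case (4) gives $\|z_t-z\|_2\le10(T^2+1)\eta$. ∎

### D. Proof of the running time

From here on $T$ is fixed and $n\le p^{c_0}$, with $c_0\le1/300$. In particular, $p$ is large and $L\le c_0\log p$. Set
$$r=\Big\lfloor\frac{\log p}{50L}\Big\rfloor,\qquad\text{so that}\qquad r\ge6\quad\text{and}\quad r\ge\frac{\log p}{100L}.$$

**Lemma 5:** There is an absolute constant $\mu_0$ such that the following holds with probability at least $1-p^{-n}$. For every $u\in[-1,1]^n$ and every $\mu\in[\mu_0,\lambda s]$, all entries of $A^Tu$ of magnitude at least $\sqrt{\mu n\log p}$ can be found deterministically in
$$\tilde O\big(p^2(\mu L)^{-r/2}\big)$$
operations.

*Proof.* Write $G=A^Tu/\sqrt n$. Divide the nodes into consecutive groups of size $b$, of which the last may be smaller. There are $q=\lceil p/b\rceil$ groups. A *cell* is the set of node pairs joining two distinct groups.

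*Step 1: a property that holds for all $u$.* For $\nu\ge1$, put
$$\xi_\nu=\sqrt{4\log(2b)+10\nu^{-1}\log p}.$$
Call a cell *irregular for $u$* if, for some $\nu$, it contains a forest with $\nu$ edges on each of which $|G_J|\ge\xi_\nu+1$. We claim that, with probability at least $1-p^{-n}$, there are at most $2nq$ irregular cells for every $b\le p$ and every $u$.

Round the coordinates of $u$ toward zero to multiples of $1/\sqrt n$. This changes each $G_J$ by at most $1$. There are at most $(2\sqrt n+1)^n\le p^n$ rounded vectors. Fix one of them.

The columns of $A$ indexed by a forest are independent uniform sign vectors. To see this, expose each tree from a root: every new edge brings a fresh node. By Hoeffding's inequality, the probability that a given cell contains, for some $\nu$, a $\nu$-edge forest with all entries at least $\xi_\nu$ in magnitude is at most
$$\sum_{\nu\ge1}b^{2\nu}\big(2\exp(-\xi_\nu^2/2)\big)^\nu=\sum_{\nu\ge1}2^{-\nu}p^{-5}=p^{-5}.$$

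These events are independent for cells that share no group. Take a union bound over $b$, the rounded vectors, and the families of $n$ cells with no shared group. The probability that some such family is entirely irregular for some $u$ is at most
$$p\cdot p^n\cdot p^{2n}\cdot p^{-5n}\le p^{-n}.$$
Outside this event, a maximal family of irregular cells with no shared group uses fewer than $2n$ groups. Every irregular cell involves one of these groups, which proves the claim.

*Step 2: regular cells have small scores.* Choose $b=\lfloor(\mu L)^{r/4}\rfloor$. Since $\mu L\le(\lambda s)^2$, we have $b\le p^{0.01}$. Define the *score* of a cell to be the sum of $G_J^{2r}$ over its pairs.

A connected graph whose spanning tree has $\nu$ edges has at most $\nu^2$ edges. Hence any $\ell$ edges contain a forest with some number $\nu\ge\sqrt\ell$ of edges. Apply this to the $\ell$ largest entries of a regular cell. It shows that the $\ell$-th largest value of $G_J^2$ is at most
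$$(\xi_\nu+1)^2\le11\log(2b)+20\ell^{-1/2}\log p.$$
Since $\sum_\ell\ell^{-r/2}<3$, the score of a regular cell is at most
$$b^2(22\log 2b)^r+3(40\log p)^r.$$
Now $\log2b\le r\log(\mu L)\le\log(\mu L)\log p/(50L)$. So this bound, divided by $(\mu\log p)^r$, is at most
$$\Big(\frac{\log(\mu L)}{\sqrt{\mu L}}\Big)^r+3\Big(\frac{40}\mu\Big)^r<1$$
when $\mu_0$ is large.

Flag every cell whose score is at least $(\mu\log p)^r$. All terms of a score are nonnegative, so each cell containing a sought entry is flagged. Every flagged cell is irregular, so at most $2nq$ are flagged.

*Step 3: computing the scores.* On $\omega\in\{\pm1\}^n$, expand
$$\Big(\sum_iu_i\omega_i\Big)^{2r}=\sum_{I\subseteq[n],\ |I|\le2r}c_I\prod_{i\in I}\omega_i.$$
Because $\lambda s$ is large, the number of sets $I$ is
$$D\le\Big(\frac{3n}{2r}\Big)^{2r}\le(150L\lambda s)^{2r}\le(\lambda s)^{4r}\le p^{0.08}\le q^{0.1}.$$
Repeated multiplication by the linear form yields all the $c_I$ in $\tilde O(nD)$ operations. In $\tilde O(pD)$ further operations we compute, for every group $Q$ and every $I$,
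$$X_{Q,I}=\sum_{j\in Q}\prod_{i\in I}a_{ij}.$$
Substituting $\omega_i=a_{ij}a_{ij'}$ shows that the scores are the off-diagonal entries of $n^{-r}X\operatorname{diag}(c)X^T$. By (F2), they cost $\tilde O(q^2)$ operations.

Finally, we evaluate $G_J$ directly on the flagged cells, on the pairs inside a group, and on the sets with $|J|\le1$. This costs $O(n^2qb^2)=O(n^2pb)$. Since $q^2\ge p^{1.98}$, the total is $\tilde O(q^2)$, and $q^2\le16p^2(\mu L)^{-r/2}$. ∎

The events used so far fail with probability at most $3p^{-4}+p^{-n}\le1/p$.

*Proof of Theorem 1(ii).* Steps 1 and 2 of an iteration, and level $0$, cost $O(ns)$. At a level $k\ge1$, apply Lemma 5 to $u/\tau$ with
$$\mu=\frac{\lambda s}{121T^4k}.$$
For large $\lambda_0$ we have $\mu\ge(2s/k)\sqrt\lambda\ge\mu_0$, and hence $\mu L\ge(2s/k)\sqrt{\lambda L}$. Since $r\ge6$ and $k\le2s$, level $k$ costs
$$\tilde O\big((k/s)^3\,p^2(\lambda L)^{-r/4}\big).\tag{5}$$
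This bound also covers forming and testing the candidate.

We next show that
$$\text{the sum of all levels tried during the whole run is }O(s\log2s).\tag{6}$$
The run depends only on $A$ and $y$, and the lemmas above hold for every decomposition $y=Az+e$ with $z$ being $s$-sparse. To prove (6), we may therefore take $z$ to minimize $\psi$ over the $s$-sparse vectors. A minimizer exists by continuity and (4). With this choice, $\sigma_t\ge\eta$ for all $t$.

The loss drops by a factor of at least $40$ from each iteration to the next. So only $O(1)$ iterations have $\sigma_t<T^2\eta$, and each contributes at most $4s$ to the sum.

By Lemma 4, every other iteration ends no later than the first level that is at least $m(\sigma_t)$. It thus contributes at most $4m(\sigma_t)$. An index $J$ is counted in $m(\sigma_t)$ only if
$$|z_J|/11\le\sigma_t<T\sqrt s\,|z_J|,$$
which happens for $O(\log2s)$ values of $t$. Summing over $\operatorname{supp}(z)$ proves (6).

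Since $(k/s)^3\le4k/s$, (5) and (6) bound the total cost of the positive levels by
$$\tilde O\big(p^2(\lambda L)^{-r/4}\big)\le\tilde O\big(p^{2-\log(\lambda L)/(400L)}\big).$$
It remains to absorb the hidden power of $\log p$. The function $(\log L)/L$ decreases on $3\le L\le c_0\log p$, so
$$p^{\log(\lambda L)/(2000L)}\ge(c_0\log p)^{1/(2000c_0)}.$$
For small enough $c_0$, this dominates the hidden power up to a constant. As $1/400-1/2000=1/500$, the total is $O(p^{2-\beta})$. The same inequality shows that $p^{2-\beta}=o(p^2)$. ∎

*Proof of Theorem 1(iii).* The preceding proof also covers refitting, apart from an additional $O(ns^2)$ operations per iteration.

Let $S$ be the support of an accepted candidate, and put $\zeta=\max_{J\notin S}|z_J|$. The least-squares fit on $S$ has loss at most
$$\|y-Az_S\|_2/\sqrt n\le\|z_{S^c}\|_1\le s\zeta.$$
The new iterate is supported in $S$, so (4) gives $\zeta/10\le\sigma_{t+1}\le s\zeta$.

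Thus every nonzero loss after the first lies in one of the at most $s$ intervals $[|z_J|/10,\ s|z_J|]$. Each interval contains $O(\log2s)$ losses, so the algorithm halts within $O(s\log2s)$ iterations. Since $\eta=0$, it can halt only at $z$. The additional cost is $O(ns^3\log2s)=O(p)$. ∎

### E. Hubs, blocks, and higher degree

The structured examples in [1] are graphs with a few hubs and graphs concentrated on a block. In both, a small set of $h$ nodes meets every edge. For a dense block, $h=O(\sqrt s)$. When $s$ is a small power of $p$, the next result gives a fixed exponent below $2$ for such graphs, still with $O(s\log p)$ cuts.

**Theorem 6:** Let $\lambda\ge\lambda_0$, $n\le p^{c_0}$ and $1\le h\le s$. With probability at least $1-1/p$ over the cuts, a randomized variant of the algorithm has the following properties. Its first $t$ iterations take $\tilde O(p^2\sqrt{h/s})+O(nst)$ operations. For every $e$ and every $s$-sparse $z$ such that some $h$ nodes meet all pairs in $\operatorname{supp}(z)$, Theorem 1(i) holds for all $t$ with probability at least $1-1/p$ over the algorithm's coins.

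*Proof.* In a given iteration, let $\mathcal H=\{J:|g_J|\ge\sigma/(T\sqrt s)\}$. We first bound its size. Apply Lemma 2 with $125T^4s$ in place of $s$, enlarging $\lambda_0$ if necessary. Outside one more event of probability $p^{-4}$, we get $\|Av\|_1/n\le2\|v\|_2$ for all $500T^4s$-sparse $v$. Hence $\|g_R\|_2\le2\tau=22T\sigma$ whenever $|R|\le500T^4s$. This forces $|\mathcal H|\le484T^4s$.

Let $\kappa$ be the least power of two with $\kappa\ge(hs^3)^{1/4}$. The variant tries only the levels up to $\kappa$. If they all fail, it makes one extra attempt.

1. Draw $\lceil4(h/\kappa)p\log p\rceil$ nodes independently and uniformly. Compute $g_J$ for all pairs containing a drawn node. This is a matrix product with inner dimension $n$. Applying (F2) blockwise, it costs $\tilde O(p^2h/\kappa)$.
2. *Scan* both endpoints of each pair of $\mathcal H$ so found, that is, compute $g_J$ on all pairs containing them. Also compute $g_J$ for $|J|\le1$. This costs $O(snp)$.
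3. Let $\Lambda$ consist of $\Lambda_\kappa$ and all members of $\mathcal H$ that were seen. Accept $P_s(w+g_\Lambda)$ if its loss is at most $\sigma/40$, and halt otherwise.

A node lying in at least $\kappa/h$ pairs of $\mathcal H$ is scanned except with probability $p^{-4}$. Suppose all such nodes are scanned. Each of the $h$ covering nodes then accounts for at most $\kappa/h$ unseen pairs of $\mathcal H$. So $R=\operatorname{supp}(z)\setminus\Lambda$ contains at most $\kappa$ members of $\mathcal H$, and these satisfy $|g_J|<\sigma/(T\sqrt\kappa)$. The other members of $R$ satisfy $|g_J|<\sigma/(T\sqrt s)$. Thus $\|g_R\|_2\le2\sigma/T$. By Lemma 4, the attempt succeeds if $\sigma\ge T^2\eta$, which is all that the proof of Theorem 1(i) requires.

The argument for (6) still applies. Each extra attempt follows a trial of level $\kappa$, so there are $O((s/\kappa)\log2s)$ of them. A union bound over attempts and nodes gives the stated success probability. The attempts cost $\tilde O(p^2hs/\kappa^2)$ in total. By (5) and (6), the levels $1\le k\le\kappa$ cost $\tilde O(p^2\kappa^2/s^2)$. Both quantities are $\tilde O(p^2\sqrt{h/s})$. ∎

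Theorem 1 also extends to $s$-sparse polynomials of any fixed degree $d\ge2$, with $p^{d-\beta}$ in place of $p^{2-\beta}$. Section II-C uses the degree only through (F1) and the number of columns, so only its numerical constants and those of the algorithm change. For the search, apply Lemma 5 to the vector with entries $u_i\prod_{j\in J_0}a_{ij}$, for each of the $O(p^{d-2})$ sets with $|J_0|\le d-2$. This is allowed because the lemma holds for all $u$ simultaneously.

## III. Limits of the Approach

We report no experiments. The constants are not optimized, and the speedup depends on fast matrix multiplication, so the results are asymptotic.

For general graphs and bounded $\lambda$, the saving $\beta$ tends to zero as $s$ grows. A standard spectral calculation shows that another low-rank score would not change its order. In a graph with $s$ equal weights, each edge has correlation $s^{-1/2}$ in magnitude with the cut value. Accordingly, let $U,V\in\{\pm1\}^n$ be independent and uniform under $\mathbb E_0$. Under $\mathbb E_1$, let their coordinate pairs be independent, with uniform marginals and correlation $s^{-1/2}$.

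**Proposition 7:** Let $\lambda\ge1$ and $4\le L\le\log p$. Every real kernel $K(U,V)$ of rank at most $p^2$ satisfies
$$(\mathbb E_1K)^2\le p^{6\log(\lambda L)/L}\,\mathbb E_0K^2.$$

*Proof.* The likelihood ratio is $\sum_{I\subseteq[n]}s^{-|I|/2}\prod_{i\in I}U_iV_i$. As a kernel, it has singular values $s^{-j/2}$ with multiplicities $\binom nj$. By von Neumann's trace inequality and Cauchy–Schwarz, $(\mathbb E_1K)^2$ is at most $\mathbb E_0K^2$ times the sum of the $p^2$ largest squared singular values.

Put $\ell=\lceil2\log p/L\rceil$, so that $\ell\le3\log p/L\le\log p$. Then $\binom n\ell\ge(\lambda s)^\ell\ge p^2$. The sum is therefore at most
$$\sum_{j\le\ell}\binom njs^{-j}\le\sum_{j\le\ell}\frac{(\lambda\log p)^j}{j!}\le\Big(\frac{3\lambda\log p}\ell\Big)^\ell\le(\lambda L)^{2\ell},$$
which gives the claim. ∎

The sum of $K$ over a $b\times b$ cell of independent vectors has second moment at least $b^2\,\mathbb E_0K^2$, because all cross terms are nonnegative. The mean contribution of one edge thus falls below the background once $b^2$ exceeds $p^{O(\beta)}$. This limits the grouping technique. It is not a lower bound for all algorithms.

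## IV. Related Work and Discussion

Recovery from random cuts and from related quadratic measurements is studied in [2], [3], [5] through convex programs or greedy pursuit. The method of [1] builds on the thresholding analysis of Foucart and Lecué [6]. All of these methods process every pair of nodes. The algorithm of [4] has a cost exponential in $s$ and needs a condition on the coefficients. Trimming residuals to resist corrupted responses is a known device in robust regression [21].

With designed queries, one can decode much faster [7], or use fewer queries in the noiseless case [19]. Those are different guarantees from fast, stable decoding of independent uniform cuts.

Yang, Shen and Sanghavi [12] state a running time of $\tilde O(s(s+p))$ for sparse quadratic regression. That bound rests on a smoothness hypothesis that controls the norm of the *entire* gradient independently of $p$, and random cuts do not satisfy it. On a batch of $m$ samples, their search [12, Thm. 1] takes time $\tilde O(m(p+B))$. It requires $B\Delta^2\ge432\|g\|_2^2$, where $\Delta$ is the detection threshold. For $m\le cp/\log p$ random cuts, with $c$ small, $AA^T$ has diagonal entries at least $p^2/2$. With high probability its off-diagonal entries are $O(p\log p)$. Every gradient $g=A^Tu/m$ then satisfies
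$$\|g\|_2^2\ge\frac{p^2\|u\|_2^2}{4m^2},\qquad\|g\|_\infty^2\le\frac{\|u\|_2^2}m.$$
Any threshold low enough to detect an entry therefore forces $mB=\Omega(p^2)$. Our use of high powers suppresses this background.

Among correlation searches, hashing saves $\Theta(s^{-1/2})$ in the exponent at correlation $s^{-1/2}$ [20]. At our parameters, the bounds of [8], [9] correspond to a saving of order $\log\lambda/\log(\lambda s)$ for one search. When $\lambda=s^{\Omega(1)}$, this has the same order as $\beta$, with better constants. When $\lambda$ is bounded, it is of order $1/\log s$. The additional $\log\log$ factor is obtained in [11] for one closest-pair instance with independent vectors. Lemma 5 attains it uniformly over all reweightings, in dimension up to a power of $p$, which is what allows the same cuts to be reused in every iteration.

Iteration counts independent of the weights are known for hard thresholding pursuit [14], where each iteration forms a full gradient. In Theorem 1(iii), the entire exact recovery costs less than writing down one gradient.

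Two questions remain open. We do not know whether $O(s\log p)$ uniform cuts permit time $p^{2-\Omega(1)}$ for all graphs when $s$ grows with $p$. We also do not know whether sub-quadratic decoding extends to $s=p^{1-\delta}$ for every $\delta>0$, where the input is still of sub-quadratic size.
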